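\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Aset}{\mathbb{A}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Vr}{\mathbb{V}^{\mathrm{r}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Comparison of Viability Kernels\\via Conic Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
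\maketitle

\begin{abstract}
The viability kernel of a managed population is the set of states from which
prescribed thresholds can be respected forever. De Lara, Gajardo and Vicencio
compared the kernels of a control system and of a reduced system, assuming
quasimonotonicity with respect to a cone and a pointwise ordering of the
velocities. We replace both assumptions by a condition on signs, called conic
single crossing, which has a pointwise part and a part at infinite time. We
prove that it is necessary and sufficient for the comparison to hold for all
desirable sets and all targets, the reduced system being relaxed and its
desirable set closed. The cone is any closed convex cone, the state set is
convex and adapted to the cone, and the reduced system is continuous, with
compact control set and a growth bound. For cones with nonempty interior,
interior points of the kernel need no relaxation or closure. A quantitative
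form of the condition gives the exact comparison for dynamics that are only
measurable in the control. We apply the results to a harvested population with
cannibalism and to a system with a stable limit cycle.
\end{abstract}

\section{Introduction}

A fishery manager may have to guarantee a minimal catch while the stock stays
above a safety level. The initial states from which such requirements can be
met at all times form the \emph{viability kernel} \cite{Aubin}. Since its
definition involves all control paths, this set is hard to compute, and it is
useful to know when a few controls are enough.

The usual answer is based on monotonicity. In discrete time, it yields
estimates of the kernels of harvest models \cite{DGR}, and it allows one to
compute maximal controlled invariant sets with extremal inputs only
\cite[Theorem~5]{SA}. Recent work on safety relies on monotone systems
\cite{GZJ,SKZA} or on quasimonotone comparison systems \cite{PP}. The result
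closest to ours is the comparison theorem of De Lara, Gajardo and Vicencio
\cite{DGV}. They consider a closed convex cone $K\subsetneq\RR^n$ with nonempty
interior, a dynamics $f$ that is $K$-quasimonotone for each control, and a
mapping $\phi$ such that $f(x,\phi(u))-f(x,u)\in K$. They conclude that the
kernel of $f$ for a desirable set $\DD$ is included in the kernel of
$f(\cdot,\phi(\cdot))$ for $\DD+(K\times\{0\})$, and they give a condition for
equality.

Quasimonotonicity is the right assumption for ordering two trajectories
\emph{at equal times} \cite{AS,HS}. Outside this class, one can restrict the
initial conditions \cite{RLE} or let the cone depend on the state \cite{FS}. We
keep a fixed cone and all initial conditions, and start from another
observation: a viability kernel depends on the orbits, but not on the speed at
which they are traveled. A sharp criterion should therefore involve the signs
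of the velocities in certain directions, and not their sizes. Milgrom and
Shannon \cite{MS} made a similar move in comparative statics, from increasing
differences to \emph{single crossing}, and we borrow their term.

Our main result, Theorem~\ref{th:main}, says that conic single crossing is
\emph{equivalent} to the comparison of kernels for all desirable sets and all
targets. Neither system has to be monotone, the cone may have empty interior,
and the reduction may be set-valued. We require the state set to be convex and
adapted to the cone, and the second system to be regular
(Definition~\ref{de:dynamics}). In general the second kernel is a relaxed one,
for the closure of the extended desirable set. When the cone has nonempty
interior, ordinary controls and no closure are enough at interior points. The
target-free comparison studied in \cite{DGV} is a special case of the
sufficiency part, whereas necessity does use targets.

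Theorem~\ref{th:exact} removes regularity, relaxation and closure under a
quantitative form of single crossing. It contains the theorem of \cite{DGV}
whenever the state set is convex with nonempty interior. Some restriction on
the state set is unavoidable, as we show in~\S\ref{ss:assumptions}. The
systems covered are not all monotone systems in other coordinates or on another
time scale, since they can have stable limit cycles.

Sect.~\ref{se:systems} introduces the systems and their kernels. In
Sect.~\ref{se:comparison}, we define conic single crossing and prove the
comparison theorems. Sect.~\ref{se:applications} contains two applications. Two
lemmas that construct trajectories are deferred to Appendix~\ref{se:appendix}.

\section{Controlled systems and viability kernels with targets}
\label{se:systems}

We describe the dynamics in~\S\ref{ss:dynamics} and the kernels
in~\S\ref{ss:kernels}. Throughout, $|\cdot|$ is the Euclidean norm, interiors
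are taken in $\RR^n$, and the state set $\XX\subset\RR^n$ is \emph{nonempty,
closed and convex}.

\subsection{Controlled dynamics}
\label{ss:dynamics}

\begin{definition}
\label{de:dynamics}
Let $\UU$ be a nonempty Borel subset of a Euclidean space. A \emph{controlled
dynamics} is a Borel mapping $f:\XX\times\UU\to\RR^n$ such that
\begin{itemize}
\item $f$ is Lipschitz in the state on bounded subsets of $\XX$, uniformly in
the control;
\item for each $x_0\in\XX$ and each Lebesgue measurable
$u:[0,\infty)\to\UU$, the equation $\dot x=f(x,u(t))$, $x(0)=x_0$, has a
locally absolutely continuous solution $x:[0,\infty)\to\XX$.
\end{itemize}
This solution is unique, and we call $(x(\cdot),u(\cdot))$ a \emph{trajectory}
of $f$. The dynamics is \emph{regular} if $\UU$ is compact, $f$ is continuous,
and $\ps{x}{f(x,u)}\le c(1+|x|^2)$ for some constant~$c$.
\end{definition}

By Gronwall's lemma, the trajectories of a regular dynamics that start in a
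bounded set are uniformly bounded and uniformly Lipschitz on bounded time
intervals. Any sequence of such state paths thus has a locally uniformly
convergent subsequence.

\subsection{Desirable sets, targets and relaxed kernels}
\label{ss:kernels}

We use kernels with a target, in the spirit of \cite{QV}.

\begin{definition}
Let $\DD\subset\XX\times\UU$ (the \emph{desirable set}) and $C\subset\XX$ (the
\emph{target}). The \emph{viability kernel} $\VV(f,\DD,C)$ is the set of
$x_0\in\XX$ for which there are a trajectory of $f$ from $x_0$ and
$T\in[0,\infty]$ such that
\begin{equation}
\label{eq:viable}
(x(t),u(t))\in\DD\quad\text{for all }t\in[0,T),\qquad
x(T)\in C\quad\text{if }T<\infty .
\end{equation}
\end{definition}

The kernel of \cite{DGV} is $\VV(f,\DD)=\VV(f,\DD,\emptyset)$. Conversely, a
closed target can be written in that form. One adds a control value $*$ with
$f(\cdot,*)=0$ and takes the desirable set $\DD\cup(C\times\{*\})$.

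Now let $g:\XX\times\UU'\to\RR^n$ be regular, and let $\EE\subset\XX\times\UU'$
be closed. We write $\EE(z)=\{v\mid(z,v)\in\EE\}$. Since $\UU'$ is compact, the
projection $S$ of $\EE$ on $\XX$ is closed, and
\begin{equation}
\label{eq:sigma}
\sigma_\EE(z,y)=\max_{v\in\EE(z)}\ps{y}{g(z,v)}
\end{equation}
is upper semicontinuous on $S\times\RR^n$. A locally absolutely continuous
$z:[0,\infty)\to\XX$ is a \emph{relaxed $\EE$-arc on $[0,T)$} if
\[
\dot z(t)\in\co g\big(z(t),\EE(z(t))\big)\quad\text{for almost all }t\in[0,T).
\]
By continuity, such an arc lies in $S$ at every $t\in[0,T)$. The \emph{relaxed
kernel} $\Vr(g,\EE,C)$ is the set of initial states of relaxed $\EE$-arcs on
some $[0,T)$, $T\in[0,\infty]$, with $z(T)\in C$ if $T<\infty$. The following
facts are standard.

\begin{lemma}
\label{le:standard}
Let $g$ be regular and $\EE$ be closed.
\begin{enumerate}[label=(\alph*)]
\item Let $(z_j,v_j)$ be trajectories of $g$ such that $z_j\to z$ locally
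uniformly and $\dist((z(t),v_j(t)),\EE)\to0$ for each $t\in[0,T)$. Then $z$ is
a relaxed $\EE$-arc on $[0,T)$.
\item If all the sets $g(z,\EE(z))$ are convex, then
$\Vr(g,\EE,C)=\VV(g,\EE,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The path $z$ is locally Lipschitz and lies in $S$ on $[0,T)$. For
$s<t<T$, Fatou's lemma gives
$\ps{y}{z(t)-z(s)}\le\int_s^t\sigma_\EE(z(\tau),y)\,d\tau$. Hence, almost
everywhere, $\ps{y}{\dot z}\le\sigma_\EE(z,y)$ for all $y$ in a countable dense
set. We conclude because $\sigma_\EE(z,\cdot)$ is the support function of the
compact convex set $\co g(z,\EE(z))$.

(b) Along a relaxed arc, Filippov's selection lemma \cite[\S8.2]{AF} gives a
measurable $v$ with $v(t)\in\EE(z(t))$ and $\dot z(t)=g(z(t),v(t))$ for almost
all $t<T$. As $\EE(z(t))\neq\emptyset$ for all $t<T$, we can correct $v$ on the
remaining null set. The other inclusion is clear.
\end{proof}

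\section{Comparison theorems via conic single crossing}
\label{se:comparison}

After some geometry in~\S\ref{ss:cones}, we define conic single crossing
in~\S\ref{ss:crossing}. The main theorem is in~\S\ref{ss:main}, and its
counterpart for nonregular dynamics is in~\S\ref{ss:exact}. We discuss the
assumptions in~\S\ref{ss:assumptions}.

\subsection{Conic preorders and contact triples}
\label{ss:cones}

Let $K\subset\RR^n$ be a closed convex cone, with dual cone
$K^\oplus=\{y\mid\ps{y}{k}\ge0,\ \forall k\in K\}$. We write $x\preceq x'$ when
$x'-x\in K$, and $A\up=\XX\cap(A+K)$ for $A\subset\XX$. We call $(x,x',y)$ a
\emph{contact triple} if
\[
x,x'\in\XX,\qquad x\preceq x',\qquad y\in K^\oplus,\qquad \ps{y}{x'-x}=0 .
\]
In these terms, the assumptions of \cite{DGV} on $f$ and on a Borel mapping
$\phi:\UU\to\UU$ are:
\begin{enumerate}[label=($H_\arabic*$)]
\item ($K$-quasimonotonicity) $\ps{y}{f(x,u)}\le\ps{y}{f(x',u)}$ for all
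contact triples and all $u\in\UU$;
\item $f(x,u)\preceq f_\phi(x,u)$ on $\XX\times\UU$, where
$f_\phi(x,u)=f(x,\phi(u))$.
\end{enumerate}

Let $\pi_x(w)$ be the Euclidean projection of $w$ on $x+K$. It is continuous in
$(x,w)$. By Moreau's decomposition, the vector $y=\pi_x(w)-w$ satisfies
\begin{equation}
\label{eq:moreau}
y\in K^\oplus,\qquad \pi_x(w)-x\in K,\qquad \ps{y}{\pi_x(w)-x}=0 .
\end{equation}
Moreover, $(x,w)\mapsto\frac12\dist(w,x+K)^2$ is continuously differentiable,
with gradient $(y,-y)$.

\begin{definition}
The state set $\XX$ is \emph{$K$-adapted} if $\pi_x(w)\in\XX$ for all
$x,w\in\XX$.
\end{definition}

This holds if $\XX+K\subset\XX$, in particular if $\XX=\RR^n$. It also holds if
$\XX$ is a product of closed intervals and $K$ is any orthant, as in the
Wolbachia model treated in \cite{DGV}.

Suppose that $\XX$ is $K$-adapted. Given a trajectory of $f$ and $w\in\XX$, we
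set
\begin{equation}
\label{eq:notation}
x'(t)=\pi_{x(t)}(w),\qquad y(t)=x'(t)-w,\qquad \delta(t)=\tfrac12|y(t)|^2 .
\end{equation}
Then $(x(t),x'(t),y(t))$ is a contact triple, $\delta$ is locally absolutely
continuous, and
\begin{equation}
\label{eq:delta}
\dot\delta(t)=\ps{y(t)}{f(x(t),u(t))}\quad\text{for almost all }t .
\end{equation}

\subsection{Conic single crossing for controlled systems}
\label{ss:crossing}

In this subsection, $\XX$ is $K$-adapted, $f:\XX\times\UU\to\RR^n$ is a
controlled dynamics, and $g:\XX\times\UU'\to\RR^n$ is a regular one. A
\emph{reduction} $\Phi$ assigns to each $u\in\UU$ a nonempty closed set
$\Phi(u)\subset\UU'$, made of the controls that may replace $u$. The
\emph{extended desirable set} is
\[
\DD^\Phi=\{(x',v)\in\XX\times\UU'\mid
\exists(x,u)\in\DD,\ x\preceq x',\ v\in\Phi(u)\}.
\]
For $\Phi(u)=\{u\}$ we obtain the set used in \cite{DGV}, namely
\begin{equation}
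\label{eq:DK}
\DD_K=\big(\DD+(K\times\{0\})\big)\cap(\XX\times\UU).
\end{equation}
The choice $\Phi\equiv\UU'$ compares two systems under state constraints only.

\begin{definition}
\label{de:crossing}
The pair $(f,g)$ has the \emph{$(K,\Phi)$-single crossing property} if the two
conditions below hold.
\begin{enumerate}[label=$(S_\arabic*)$]
\item For every contact triple $(x,x',y)$ and every $u\in\UU$,
\[
\ps{y}{f(x,u)}>0\implies\max_{v\in\Phi(u)}\ps{y}{g(x',v)}\ge0 .
\]
\item For every trajectory of $f$ and every $w\in\XX$ such that $\pi_{x(t)}(w)$
has a limit $x'$ as $t\to\infty$,
\[
\max_{v\in\Phi_\infty}\ps{x'-w}{g(x',v)}\ge0,
\qquad\text{where }\ 
\Phi_\infty=\bigcap_{\tau\ge0}\cl\bigcup_{t\ge\tau}\Phi(u(t)).
\]
\end{enumerate}
\end{definition}

Condition $(S_1)$ is unchanged when $f$ and $g$ are multiplied by positive
functions. Condition $(S_2)$ is not pointwise, but it follows from either of
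two pointwise tests. The first one only settles the case $\ps{y}{f(x,u)}=0$
left open by $(S_1)$.

\begin{proposition}
\label{pr:tests}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\UU$ is compact, $f$ is continuous and $\Phi$ is lower
semicontinuous (for instance, constant). If, for all contact triples and all
$u\in\UU$,
\begin{equation}
\label{eq:sign}
\ps{y}{f(x,u)}\ge0\implies\max_{v\in\Phi(u)}\ps{y}{g(x',v)}\ge0,
\end{equation}
then $(S_1)$ holds, and $(S_2)$ holds along every bounded trajectory.
\item If there are constants $0<a\le b$ such that, for all contact triples and
all $u\in\UU$,
\begin{equation}
\label{eq:ratioPhi}
\ps{y}{f(x,u)}\le\max_{\lambda\in[a,b],\ v\in\Phi(u)}\lambda\ps{y}{g(x',v)},
\end{equation}
then $(S_1)$ and $(S_2)$ hold.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $(S_1)$ is clear. Consider a trajectory and points $w$, $x'$ as
in $(S_2)$. Since $\delta\ge0$, Equation~\eqref{eq:delta} provides
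$t_j\to\infty$ with
$\liminf_j\ps{y(t_j)}{f(x(t_j),u(t_j))}\ge0$.

(a) Along a subsequence, $(x(t_j),u(t_j))\to(\bar x,\bar u)$. Then
$(\bar x,x',x'-w)$ is a contact triple and
$\ps{x'-w}{f(\bar x,\bar u)}\ge0$. We apply~\eqref{eq:sign}, and note that
$\Phi(\bar u)\subset\Phi_\infty$ by lower semicontinuity.

(b) Let $(\lambda_j,v_j)$ attain the maximum in~\eqref{eq:ratioPhi} at time
$t_j$. A cluster point $(\lambda,v)$ satisfies $\lambda>0$, $v\in\Phi_\infty$
and $\lambda\ps{x'-w}{g(x',v)}\ge0$.
\end{proof}

To compare with \cite{DGV}, observe that $(H_1)$ and $(H_2)$ give
\begin{equation}
\label{eq:old}
\ps{y}{f(x,u)}\le\ps{y}{f(x',u)}\le\ps{y}{f_\phi(x',u)}
\end{equation}
at every contact triple. This is the special case of~\eqref{eq:ratioPhi} where
$a=b=1$, $g=f_\phi$ and $\Phi(u)=\{u\}$.

\subsection{A necessary and sufficient condition for comparison}
\label{ss:main}

\begin{theorem}
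\label{th:main}
Let $K\subset\RR^n$ be a closed convex cone, and let $\XX$ be closed, convex
and $K$-adapted. Let $f:\XX\times\UU\to\RR^n$ be a controlled dynamics,
$g:\XX\times\UU'\to\RR^n$ a regular controlled dynamics, and $\Phi$ a
reduction. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The pair $(f,g)$ has the $(K,\Phi)$-single crossing property.
\item For all $\DD\subset\XX\times\UU$ and $C\subset\XX$,
\[
\VV(f,\DD,C)\up\subset\Vr\big(g,\cl(\DD^\Phi),C\up\big).
\]
\end{enumerate}
If $\inte K\ne\emptyset$, they imply the following statement, which involves
neither relaxation nor closure.
\begin{enumerate}[label=(\roman*),start=3]
\item For all $\DD\subset\XX\times\UU$ and $C\subset\XX$,
\[
(\inte\XX)\cap\big(\VV(f,\DD,C)+\inte K\big)\subset\VV(g,\DD^\Phi,C\up).
\]
\end{enumerate}
If $\inte K\ne\emptyset$ and $\XX+K\subset\XX$, the three statements are
equivalent.
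\end{theorem}

The proof does not order two trajectories. It shows that $g$ can stay in the
set of states lying above \emph{some} point of an orbit of $f$. For monotone
systems in discrete time, such sets appear in \cite[Proposition~7]{SA}.

\begin{proof}
Suppose first that (i) holds. Let $x_0\in\VV(f,\DD,C)$, with a trajectory and a
time $T$ as in~\eqref{eq:viable}. If $T=0$, then $\{x_0\}\up\subset C\up$, and
there is nothing to prove for (ii) or (iii). For $T>0$, we set
\[
\Aset=\{(x(t),u(t))\mid t\in[0,T)\}^\Phi\subset\DD^\Phi,\qquad \EE=\cl\Aset .
\]
We let $B=\{x(T)\}\up$ if $T<\infty$, and $B=\emptyset$ otherwise. Thus $B$ is
closed and $B=B\up\subset C\up$. The projection $S$ of $\EE$ on $\XX$ is the
closure of $\bigcup_{t<T}\{x(t)\}\up$. Since $\XX$ is $K$-adapted,
\begin{equation}
\label{eq:distS}
\dist(w,S)=\inf_{t<T}\dist(w,x(t)+K)\qquad\text{for all }w\in\XX .
\end{equation}
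The right-hand side does not increase when an element of $K$ is added to $w$.
Hence $S\up=S$.

\medskip
\noindent$\bullet$ \emph{Step 1: a normal condition.} We claim that
\begin{equation}
\label{eq:normal}
w\in\XX,\quad x'\in S\setminus B,\quad |x'-w|=\dist(w,S)
\implies\sigma_\EE(x',x'-w)\ge0 .
\end{equation}
Suppose instead that $\sigma_\EE(x',x'-w)<0$. Replacing $w$ by
$(w+x')/2\in\XX$, we may assume that $x'$ is the only point of $S$ nearest
to~$w$. Set $\delta_*=\frac12|x'-w|^2$. Every sequence $\zeta_j\in S$ with
$\frac12|\zeta_j-w|^2\to\delta_*$ then converges to $x'$. By upper
semicontinuity of $\sigma_\EE$, there is $\eta>0$ such that
\begin{equation}
\label{eq:eta}
\zeta\in S,\quad \tfrac12|\zeta-w|^2<\delta_*+\eta
\implies\sigma_\EE(\zeta,\zeta-w)<0 .
\end{equation}

We use the notation~\eqref{eq:notation}. By~\eqref{eq:distS}, we have
$\inf_{[0,T)}\delta=\delta_*$. Let $t<T$ satisfy $\delta(t)<\delta_*+\eta$. As
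$\{x'(t)\}\times\Phi(u(t))\subset\EE$, we get from~\eqref{eq:eta} that
\[
\max_{v\in\Phi(u(t))}\ps{y(t)}{g(x'(t),v)}<0 .
\]
By $(S_1)$, this forces $\ps{y(t)}{f(x(t),u(t))}\le0$. So,
by~\eqref{eq:delta}, $\dot\delta\le0$ almost everywhere on the relatively open
set $\{t\in[0,T)\mid\delta(t)<\delta_*+\eta\}$. It follows that $\delta$ is
nonincreasing on $[t_0,T)$ for every $t_0$ in this set. Since $\delta(t_0)$ can
be taken arbitrarily close to $\delta_*$, we obtain $\delta(t)\to\delta_*$, and
therefore $x'(t)\to x'$, as $t\uparrow T$.

If $T<\infty$, then $x'=\pi_{x(T)}(w)\in B$, which was excluded. If $T=\infty$,
then $\{x'\}\times\Phi_\infty\subset\EE$, and $(S_2)$ gives
$\sigma_\EE(x',x'-w)\ge0$, again a contradiction. This
proves~\eqref{eq:normal}.

\medskip
\noindent$\bullet$ \emph{Step 2: (i) implies (ii).} Let
$z_0\in\{x_0\}\up\subset S$. By~\eqref{eq:normal}, we can apply
Lemma~\ref{le:aiming} of the Appendix. It provides a path $z$ from $z_0$ and a
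time $\theta$, with $z(\theta)\in B$ if $\theta<\infty$. By
Lemma~\ref{le:standard}(a), $z$ is a relaxed $\EE$-arc on $[0,\theta)$. As
$\EE\subset\cl(\DD^\Phi)$ and $B\subset C\up$, we get (ii).

\medskip
\noindent$\bullet$ \emph{Step 3: (i) implies (iii) if $\inte K\neq\emptyset$.}
The set $(\inte\XX)\cap(S+\inte K)$ is open and included in $S\up=S$, so that
\begin{equation}
\label{eq:intS}
(\inte\XX)\cap(S+\inte K)\subset\inte S .
\end{equation}
Since $x_0\in S$, it is enough to prove that $\inte S\subset\VV(g,\Aset,B)$.

Fix a unit vector $e$ and $r>0$ such that $K$ contains the ball of center $e$
and radius~$r$. For an integer $R\ge0$, the trajectories of $g$ with initial
norm at most $R+1$ stay in a bounded set during $[0,1]$. Let $L$ be a Lipschitz
constant of $g$ on this set, and choose $h_R\in(0,1]$ with
$\exp(Lh_R)-1\le r/2$.

Let $p\in\inte S$ and $R=\lceil|p|\rceil$. Choose $\varepsilon\in(0,1]$ with
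$z_0=p-\varepsilon e\in S$. Let $z_j,v_j,\zeta_j,z,\theta$ be given by
Lemma~\ref{le:aiming} for this $z_0$, and set $\tau=\min\{h_R,\theta\}$. Let
$p_j$ be the state path of $g$ from $p$ with control $v_j$. Gronwall's lemma
gives
\[
|p_j(t)-z_j(t)-\varepsilon e|\le\varepsilon(\exp(Lt)-1)\le\varepsilon r/2
\qquad\text{for }t\in[0,\tau].
\]
Both $z_j$ and $\zeta_j$ converge uniformly to $z$ on $[0,\tau]$. We can thus
fix $j$ such that
\[
p_j(t)-\zeta_j(t)\in\inte K\quad\text{and}\quad p_j(t)-z(t)\in\inte K
\qquad\text{for }t\in[0,\tau].
\]
Since $(\zeta_j(t),v_j(t))\in\Aset$, the first relation and the definition of
$\Aset$ give $(p_j(t),v_j(t))\in\Aset$ on $[0,\tau]$. If $\tau=\theta$, the
second relation gives $p_j(\tau)\in B$. Otherwise, $\tau=h_R$ and
$p_j(\tau)\in S+\inte K$. The time-$\tau$ mapping associated with $v_j$ is
continuous and injective from $\XX$ to $\XX$. By invariance of domain, it maps
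$\inte\XX$ into $\inte\XX$. Hence $p_j(\tau)\in\inte S$ by~\eqref{eq:intS}, and
we can repeat the construction from this point.

If $B$ is never reached, the durations of the steps add up to $\infty$. Indeed,
if their sum were finite, the states would remain bounded, and only finitely
many values $h_R$ would occur, which is absurd. Concatenating the controls, we
get $p\in\VV(g,\Aset,B)$.

\medskip
\noindent$\bullet$ \emph{Step 4: (ii) implies $(S_1)$.} From now on we no
longer assume (i). Let $(\bar x,x',y)$ be a contact triple with
$\ps{y}{f(\bar x,u)}>0$. Let $x(\cdot)$ start from $\bar x$ with the constant
control $u$. Choose $T>0$ such that
\[
\ps{y}{x(t)-x'}=\ps{y}{x(t)-\bar x}>0\qquad\text{for }t\in(0,T].
\]
Take $\DD=\{(x(t),u)\mid t\in[0,T)\}$ and $C=\{x(T)\}$, so that
$x'\in\VV(f,\DD,C)\up$. Since $y\in K^\oplus$, we have
\[
x'\notin C\up,\qquad
\cl(\DD^\Phi)\subset\{\zeta\mid\ps{y}{\zeta-x'}\ge0\}\times\Phi(u).
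\]
By (ii), there is a path $z$ from $x'$ such that, during a positive time,
$\ps{y}{z-x'}\ge0$ and $\dot z\in\co g(z,\Phi(u))$ almost everywhere. If
$\max_{v\in\Phi(u)}\ps{y}{g(x',v)}$ were negative, then $\ps{y}{\dot z(t)}$
would be negative for almost all small $t$, a contradiction.

\medskip
\noindent$\bullet$ \emph{Step 5: (ii) implies $(S_2)$.} Suppose that $(S_2)$
fails for some trajectory and some $w$, $x'$. We use the
notation~\eqref{eq:notation} and set $\bar y=x'-w$. The compact sets
$\Phi_\tau=\cl\bigcup_{t\ge\tau}\Phi(u(t))$ decrease to $\Phi_\infty$. Hence
there are $\tau,\rho,c>0$ such that
\[
\ps{\bar y}{g(\zeta,v)}\le-c\qquad
\text{for }\zeta\in\XX,\ |\zeta-x'|\le\rho,\ v\in\Phi_\tau .
\]
For an integer $j\ge\tau$, let $\DD_j=\{(x(t),u(t))\mid t\ge j\}$. Then
$x'(j)\in\VV(f,\DD_j)\up$, and (ii) gives a relaxed $\cl(\DD_j^\Phi)$-arc $z_j$
on $[0,\infty)$ starting from $x'(j)$. As $x'(j)\to x'$ and $g$ is locally
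bounded, there is $s>0$ such that $|z_j-x'|\le\rho$ on $[0,s]$ for all large
$j$. Therefore
\[
\ps{\bar y}{z_j(s)-x'(j)}\le-cs .
\]
On the other hand, $z_j(s)$ is in the projection of $\cl(\DD_j^\Phi)$. So there
are $t_j\ge j$ and $\zeta_j\in x(t_j)+K$ with $|\zeta_j-z_j(s)|\le1/j$.
By~\eqref{eq:moreau},
\[
\ps{y(t_j)}{\zeta_j-x'(t_j)}\ge0 .
\]
A cluster point $\zeta$ of the bounded sequence $z_j(s)$ thus satisfies
$0\le\ps{\bar y}{\zeta-x'}\le-cs$, a contradiction.

\medskip
\noindent$\bullet$ \emph{Step 6: (iii) implies (ii) if $\inte K\ne\emptyset$
and $\XX+K\subset\XX$.} Let $x_0\in\VV(f,\DD,C)$ and $z_0\in\{x_0\}\up$. We
have $x_0\in\VV(f,\DD,C_0)$ for some $C_0\subset C$ with at most one point, and
$C_0\up$ is closed. For $e\in\inte K$, the points $z_0+e/j$ belong to
$(\inte\XX)\cap(x_0+\inte K)$. By (iii), they belong to
$\VV(g,\DD^\Phi,C_0\up)$, with trajectories $(z_j,v_j)$ and times $T_j$. Along
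a subsequence, $T_j\to T\in[0,\infty]$ and $z_j\to z$ locally uniformly. By
Lemma~\ref{le:standard}(a), $z$ is a relaxed $\cl(\DD^\Phi)$-arc on $[0,T)$.
Finally, $z(T)\in C_0\up\subset C\up$ if $T<\infty$.
\end{proof}

When $g$ is a restriction of $f$, we obtain equalities.

\begin{corollary}
\label{co:equality}
In the setting of Theorem~\ref{th:main}, suppose that (i) holds, that
$\UU'\subset\UU$, and that $g$ is the restriction of $f$ to $\XX\times\UU'$.
Let $\DD$ and $C$ satisfy $\DD^\Phi\subset\DD$ and $C\up=C$.
\begin{enumerate}[label=(\alph*)]
\item If $\inte K\ne\emptyset$, then $\VV(f,\DD,C)$ and $\VV(g,\DD^\Phi,C)$
have the same interior.
\item If $\DD^\Phi$ is closed and all the sets $g(z,\DD^\Phi(z))$ are convex,
then
\[
\VV(f,\DD,C)=\VV(f,\DD,C)\up=\VV(g,\DD^\Phi,C).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The inclusion $\VV(g,\DD^\Phi,C)\subset\VV(f,\DD,C)$ is immediate. An interior
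point of $\VV(f,\DD,C)$ belongs to $\inte\XX$ and to $\VV(f,\DD,C)+\inte K$, so
(iii) gives (a). Statement (ii) and Lemma~\ref{le:standard}(b) give (b).
\end{proof}

\subsection{Exact comparison without regularity}
\label{ss:exact}

Under~\eqref{eq:ratioPhi} with $\Phi(u)=\{u\}$, boundary points of the kernel
need no relaxation either, and $g$ need not be regular.

\begin{theorem}
\label{th:exact}
Let $K\subset\RR^n$ be a closed convex cone. Let $\XX$ be closed and convex,
and either $K$-adapted or with nonempty interior. Let
$f,g:\XX\times\UU\to\RR^n$ be controlled dynamics. Suppose that there are
$0<a\le b$ such that, for all contact triples and all $u\in\UU$,
\begin{equation}
\label{eq:ratio}
\ps{y}{f(x,u)}\le\max_{\lambda\in[a,b]}\lambda\ps{y}{g(x',u)} .
\end{equation}
Then, for all $\DD\subset\XX\times\UU$ and $C\subset\XX$, with $\DD_K$ as
in~\eqref{eq:DK},
\[
\VV(f,\DD,C)\up\subset\VV(g,\DD_K,C\up).
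\]
Suppose in addition that $g=f_\phi$ for a Borel mapping $\phi:\UU\to\UU$, that
$C\up=C$, and that $\{x\}\up\times\{\phi(u)\}\subset\DD$ for all
$(x,u)\in\DD$. Then $\VV(f,\DD,C)=\VV(f_\phi,\DD_K,C)$.
\end{theorem}

\begin{proof}
Take a trajectory of $f$ and $T$ as in~\eqref{eq:viable}, and let
$z_0\in\{x(0)\}\up$. Lemma~\ref{le:time} of the Appendix gives an increasing
homeomorphism $s$ of $[0,\infty)$ and a trajectory $(\xi,u\circ s^{-1})$ of $g$
from $z_0$ with $x(t)\preceq\xi(s(t))$ for all $t$. This trajectory lies in
$\DD_K$ on $[0,s(T))$, where $s(\infty)=\infty$, and $\xi(s(T))\in C\up$ if
$T<\infty$. This proves the inclusion.

For the equality we argue as in \cite{DGV}. If a trajectory $(\xi,v)$ of
$f_\phi$ lies in $\DD_K$ on an interval, then the trajectory
$(\xi,\phi\circ v)$ of $f$ lies in $\DD$ on that interval.
\end{proof}

By~\eqref{eq:old}, the case $a=b=1$, $g=f_\phi$, $C=\emptyset$ gives both
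conclusions of the theorem of \cite{DGV} on these state sets, without any
assumption on the interior of $K$.

\subsection{Role of the assumptions}
\label{ss:assumptions}

In the following examples, a dynamics written without control has a one-point
control set.

\medskip
\noindent$\bullet$ \emph{$(S_2)$ does not follow from $(S_1)$.} Take $\XX=\RR$,
$K=\RR_+$, $f=0$ and $g=-1$. Then $(S_1)$ holds, but the constraint $x\ge0$ can
be met forever by $f$ and not by $g$.

\medskip
\noindent$\bullet$ \emph{Necessity requires targets.} Take $\XX=\RR^2$,
$K=\RR_+^2$, $f(x)=(x_2,-1)$ and $g=(-1,-1)$. Along $f$, both coordinates tend
to $-\infty$. So $\DD^\Phi=\XX\times\UU'$ as soon as $\VV(f,\DD)\ne\emptyset$,
and the inclusion in (ii) holds whenever $C=\emptyset$. Yet $(S_1)$ fails at
$x=x'=(0,1)$, $y=(1,0)$.

\medskip
\noindent$\bullet$ \emph{Relaxation cannot be omitted in (ii).} Take
$\XX=\RR^2$, $K=\RR^2_+$, $\Phi\equiv\UU'=\{-1,1\}$ and
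\[
g(x,v)=(\min\{0,-vx_2\},v),\qquad
f(x)=\tfrac12\big(g(x,1)+g(x,-1)\big)=(-|x_2|/2,0).
\]
In a contact triple, either $x=x'$ or $y$ lies on a coordinate axis. In both
cases \eqref{eq:ratioPhi} holds with $a=b=1$. The origin is an equilibrium of
$f$, hence viable for the constraint $x_1\ge0$. A trajectory of $g$ from the
origin that meets this constraint must satisfy $x_2\dot x_2=vx_2\le0$ almost
everywhere. Then $x_2\equiv0$, which contradicts $|\dot x_2|=1$.

\medskip
\noindent$\bullet$ \emph{The state set cannot be an arbitrary closed set.} The
statement in \cite{DGV} allows any closed $\XX$, but it needs a restriction.
Take the nonconvex set $\XX=\{(-s^3r,s,-s,r)\mid s,r\in\RR\}$, with
$K=\RR^4_+$, $\UU=[0,1]$ and $\phi\equiv1$. Writing $s^-=\max\{-s,0\}$, let
\[
f(x,u)=(-3s^2r,1,-1,0)+us^-(-s^3,0,0,1),
\]
which means $\dot s=1$ and $\dot r=us^-$. Condition $(H_2)$ is clear. Two
ordered points of $\XX$ share the same $s$, hence the same last three
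components of $f$. If their first coordinates agree, then $s=0$ or the points
coincide, and the first components of $f$ agree too. So $(H_1)$ holds. From
$(s,r)=(-1,0)$, the control $0$ keeps $x_1\ge0$ forever, whereas $f_\phi$ gives
$x_1=-s^3/2<0$ for $s>0$. The inclusion of kernels fails.

\section{Applications to systems that are not monotone}
\label{se:applications}

\subsection{Harvesting a population with cannibalism}

Consider juveniles $J$ and adults $A$, with $x=(J,A)\in\XX=\RR^2_+$. Adults eat
juveniles and are fished with an effort $u\in\UU=[0,u^\sharp]$. The dynamics
$f$ is given by
\begin{equation}
\label{eq:fish}
\dot J=\alpha A-(\nu+\mu_J)J-\beta AJ,\qquad
\dot A=\nu J-(\mu_A+u)A,
\end{equation}
with positive parameters. The set $\RR^2_+$ is invariant, and
$J(t)\le\max\{J(0),\alpha/\beta\}$. Hence all trajectories are global and
bounded. We ask for minimal abundances and a minimal catch $Y$:
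\[
Q=\{(J,A)\mid J\ge J^\flat,\ A\ge A^\flat\},\qquad
\DD=\{(x,u)\in Q\times\UU\mid uA\ge Y\},
\]
where $J^\flat\ge0$, $A^\flat>0$ and $0\le Y\le u^\sharp A^\flat$.

The theorem of \cite{DGV} does not apply to~\eqref{eq:fish} on $\RR_+^2$,
whatever the cone. Indeed, the characteristic polynomial of the Jacobian matrix
$M$ has discriminant
\[
(\nu+\mu_J+\beta A-\mu_A-u)^2+4\nu(\alpha-\beta J),
\]
which is negative at some interior points. If $(H_1)$ held for a cone $K$, then
differentiation at such a point would show that the linear field $x\mapsto Mx$
is $K$-quasimonotone. Lemma~\ref{le:time} with $a=b=1$ would give
$\exp(tM)K\subset K$ for $t\ge0$. As $\exp(tM)k$ takes every direction when
$k\ne0$, this leaves only $K=\{0\}$ and $K=\RR^2$.

\begin{proposition}
For $K=\RR_+^2$, we have $\VV(f,\DD)\up=\VV(f,\DD)$. Moreover, a state belongs
to $\VV(f,\DD)$ if and only if the solution of the constant catch equation
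\[
\dot J=\alpha A-(\nu+\mu_J)J-\beta AJ,\qquad \dot A=\nu J-\mu_AA-Y
\]
issued from it stays in $Q$.
\end{proposition}

\begin{proof}
Let $\kappa(A)=Y/\max\{A,A^\flat\}\in\UU$ and
$\tilde f(x,u)=f(x,\max\{u,\kappa(A)\})$. On $Q$, the catch constraint reads
$u\ge\kappa(A)$. Hence $\VV(f,\DD)=\VV(\tilde f,Q\times\UU)$. Take
$\Phi\equiv\UU'=\{0\}$ and $g=\tilde f(\cdot,0)$. This dynamics is regular, and
it coincides on $Q$ with the constant catch dynamics. We check~\eqref{eq:sign}
for $(\tilde f,g)$ at a contact triple with $y\neq0$.

If $y_1>0$ and $y_2>0$, then $x=x'$, and $g(x)-\tilde f(x,u)\in K$. If $y_1=0$,
then $A=A'$ and $J\le J'$, so that $\tilde f_2(x,u)\le g_2(x')$. If $y_2=0$,
then $J=J'$ and $A\le A'$. In this last case, the inequality
\[
\tilde f_1(x,u)=(\alpha-\beta J)A-(\nu+\mu_J)J\ge0
\]
forces $\alpha-\beta J\ge0$, whence $g_1(x')\ge\tilde f_1(x,u)\ge0$.

Since all trajectories are bounded, Proposition~\ref{pr:tests}(a) gives the
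single crossing property. We conclude by Corollary~\ref{co:equality}(b), as
$(Q\times\UU)^\Phi=Q\times\{0\}$.
\end{proof}

\subsection{A system with a stable limit cycle}

A flow on an open subset of $\RR^n$ that is monotone for a pointed closed
convex cone with nonempty interior has no attracting nonconstant periodic orbit
\cite[Chapter~1]{Smith}. Such an orbit survives changes of coordinates and
multiplication of the field by a smooth positive function. So none of these
operations makes the field $F$ below monotone for such a cone.

\begin{proposition}
Let $\XX=\RR^2\times\RR$ and $K=\{(\xi,z)\mid|\xi|\le z\}$. There is a smooth
vector field $F$ with linear growth and with an asymptotically stable
nonconstant periodic orbit such that, for
\[
f(x,u)=F(x)+(0,0,u),\qquad \UU=[-1,0],\qquad \Phi\equiv\UU'=\{0\},
\]
the pair $(f,F)$ has the $(K,\Phi)$-single crossing property. Consequently,
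\[
\VV(f,Q\times\UU)=\VV(f,Q\times\UU)\up=\VV(F,Q\times\{0\})
\]
for every closed set $Q$ with $Q\up=Q$.
\end{proposition}

\begin{proof}
Let $h(\xi)=\frac{1-|\xi|^2}{1+|\xi|^2}\,\xi+(-\xi_2,\xi_1)$. For a unit vector
$e\in\RR^2$,
\[
\ps{e}{Dh(\xi)e}=\frac{1-|\xi|^2}{1+|\xi|^2}
-\frac{4\ps{e}{\xi}^2}{(1+|\xi|^2)^2}\le1 .
\]
This quantity equals $-1$ when $|\xi|=1$ and $\ps{e}{h(\xi)}=0$. By
compactness, there is $\eta\in(0,1)$ such that
\begin{equation}
\label{eq:annulus}
\big||\xi|-1\big|\le\eta,\quad|\ps{e}{h(\xi)}|\le\eta
\implies\ps{e}{Dh(\xi)e}\le-3/4 .
\end{equation}
Let $\chi:\RR^2\to[0,1]$ be smooth, equal to $1$ on the unit circle, and
supported in the annulus $\big||\xi|-1\big|\le\eta$. We define
\[
F(\xi,z)=\big(h(\xi),m(\xi,z)\big),\qquad
m(\xi,z)=2z-\tfrac52\varepsilon\chi(\xi)\tanh(z/\varepsilon),
\]
with $\varepsilon>0$ so small that $7\varepsilon\le\eta$ and
$|\nabla_\xi m|\le1/8$. The circle $\{|\xi|=1,\ z=0\}$ is a periodic orbit. In
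the variables $(|\xi|-1,z)$, the linearization along it is diagonal, with
entries $-1$ and $-1/2$. So this orbit is asymptotically stable.

\medskip
\noindent$\bullet$ We check~\eqref{eq:sign}. Here $K^\oplus=K$, and
$\ps{y}{f(x,u)}\le\ps{y}{F(x)}$ for $y\in K$. It is thus enough to show that
$\ps{y}{F(x)}\ge0$ implies $\ps{y}{F(x')}\ge0$, at contact triples with
$x\ne x'$ and $y\ne0$. In such a triple, $x'-x$ and $y$ are positive multiples
of $(e,1)$ and $(-e,1)$, for some unit vector $e$. Set
$\psi(s)=\ps{(-e,1)}{F(x+s(e,1))}$. At the point $(\xi,z)=x+s(e,1)$, we have
\[
\psi=m-\ps{e}{h},\qquad
\psi'=\partial_zm+\ps{e}{\nabla_\xi m}-\ps{e}{Dh\,e},\qquad
\partial_zm=2-\frac{5\chi(\xi)}{2\cosh^2(z/\varepsilon)} .
\]
Suppose that $\psi(s)=0$. If $\chi(\xi)/\cosh^2(z/\varepsilon)\le1/5$, then
$\psi'(s)\ge\frac32-\frac18-1>0$. Otherwise, $\xi$ is in the annulus and
$|z|\le2\varepsilon$, so that $|\ps{e}{h}|=|m|\le7\varepsilon\le\eta$. Then
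\eqref{eq:annulus} gives $\psi'(s)\ge-\frac12-\frac18+\frac34>0$. Hence
$\psi'>0$ at every zero of $\psi$, and $\psi(0)\ge0$ implies $\psi\ge0$ on
$[0,\infty)$.

\medskip
\noindent$\bullet$ By Proposition~\ref{pr:tests}(a), it remains to check
$(S_2)$ along unbounded trajectories. The component $\xi$ is bounded, and so is
$\dot z-2z$. An unbounded trajectory therefore has $z(t)\to+\infty$ or
$z(t)\to-\infty$. In the first case, $\pi_{x(t)}(w)$ has no limit. In the
second, $\pi_{x(t)}(w)=w$ for large $t$, so $x'-w=0$. Thus $(S_2)$ holds. The
last assertion follows from Corollary~\ref{co:equality}(b).
\end{proof}

\appendix

\section{Two lemmas for constructing trajectories}
\label{se:appendix}

The first lemma uses the extremal aiming method of Krasovskii and Subbotin
\cite{KS}; see also \cite[Chapter~4]{CLSW}. We give the proof because we need
mixed constraints, a target, and normal directions coming from $\XX$ only.

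\begin{lemma}
\label{le:aiming}
Let $g:\XX\times\UU'\to\RR^n$ be regular. Let $\Aset\subset\XX\times\UU'$, let
$\EE=\cl\Aset$, and let $S$ be the projection of $\EE$ on $\XX$. Let
$B\subset\XX$ be closed, and suppose that~\eqref{eq:normal} holds. For each
$z_0\in S$, there are trajectories $(z_j,v_j)$ of $g$ from $z_0$ and mappings
$\zeta_j:[0,\infty)\to\XX$ such that
\begin{itemize}
\item $(\zeta_j(t),v_j(t))\in\Aset$ for all $t\ge0$;
\item $z_j$ converges locally uniformly to a path $z$;
\item with $\theta=\inf\{t\mid z(t)\in B\}\in[0,\infty]$, and for each finite
$\tau\le\theta$, we have $z([0,\tau])\subset S$ and $\zeta_j\to z$ uniformly
on $[0,\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h=1/j$ and $t_i=ih$. Given $w=z_j(t_i)\in\XX$, choose a point $x'\in S$
nearest to $w$, and $v^*\in\EE(x')$ attaining $\sigma_\EE(x',x'-w)$. Then
choose $(\zeta,v)\in\Aset$ with
\[
|\zeta-x'|\le h,\qquad |g(x',v)-g(x',v^*)|\le h,
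\]
and set $(\zeta_j,v_j)=(\zeta,v)$ on $[t_i,t_{i+1})$. Along a subsequence,
$z_j$ converges locally uniformly to some $z$.

On a bounded time interval, the paths $z_j$ and the points $x'$ stay in a fixed
bounded set, because $|x'-w|\le|z_0-w|$. On this set, let $g$ be bounded by $M$
and $L$-Lipschitz. Then
\[
|z_j(t_{i+1})-w-hg(x',v^*)|\le h\big(L|w-x'|+LMh+h\big).
\]
If $x'\notin B$, then $\ps{w-x'}{g(x',v^*)}\le0$ by~\eqref{eq:normal}.
Expanding $|z_j(t_{i+1})-x'|^2$, we get in that case
\begin{equation}
\label{eq:step}
\dist(z_j(t_{i+1}),S)^2\le(1+2Lh)\dist(z_j(t_i),S)^2+M'h^2,
\end{equation}
where $M'$ depends only on the time interval.

Suppose that $z(s_1)\notin S$ for some $s_1<\theta$. Let $s_0$ be the last time
before $s_1$ at which $z$ is in $S$. As $z(s_0)\notin B$, we can move $s_1$
closer to $s_0$ so that $\dist(z,S)<\dist(z,B)$ on $[s_0,s_1]$, with the
convention $\dist(\cdot,\emptyset)=\infty$. For large $j$, the same inequality
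holds for $z_j$. Then $x'\notin B$ at every grid time in $[s_0,s_1]$.
Iterating~\eqref{eq:step} and letting $j\to\infty$, we obtain
\[
\dist(z(s_1),S)^2\le\exp\big(2L(s_1-s_0)\big)\dist(z(s_0),S)^2=0,
\]
a contradiction. Since $S$ is closed and contains $z_0$, we get
$z([0,\tau])\subset S$ for each finite $\tau\le\theta$. Finally,
$|\zeta_j(t)-z_j(t_i)|\le h+\dist(z_j(t_i),S)$ on $[t_i,t_{i+1})$, which gives
the uniform convergence of $\zeta_j$ on $[0,\tau]$.
\end{proof}

The second lemma orders two trajectories after a change of time. For $a=b=1$,
it is a version of the classical comparison principle \cite{HS,DGV}.

\begin{lemma}
\label{le:time}
Let $K$, $\XX$, $f$ and $g$ be as in Theorem~\ref{th:exact}, and suppose
that~\eqref{eq:ratio} holds. Let $(x,u)$ be a trajectory of $f$, and let
$z_0\in\{x(0)\}\up$. There is a measurable $\lambda:[0,\infty)\to[a,b]$ such
that, with $s(t)=\int_0^t\lambda$, the trajectory $(\xi,u\circ s^{-1})$ of $g$
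from $z_0$ satisfies $x(t)\preceq\xi(s(t))$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of $\lambda\in L^\infty(0,\infty)$ with values in
$[a,b]$. It is convex, and it is compact and metrizable for the weak-$*$
topology. For $\lambda\in\Lambda$, the mapping $s$ is a bi-Lipschitz
homeomorphism of $[0,\infty)$. So $u\circ s^{-1}$ is Lebesgue measurable, and
$\xi$ is well defined. The path $z_\lambda=\xi\circ s$ lies in $\XX$ and solves
\[
\dot z_\lambda=\lambda(t)\,g(z_\lambda,u(t)),\qquad z_\lambda(0)=z_0 .
\]
In particular, $g(z_\lambda,u)$ is locally integrable. We set
\[
y_\lambda(t)=\pi_{x(t)}(z_\lambda(t))-z_\lambda(t),\qquad
q_\lambda(t)=\ps{y_\lambda(t)}{g(z_\lambda(t),u(t))},
\]
and we look for $\lambda$ such that $y_\lambda\equiv0$.

\medskip
\noindent$\bullet$ We first choose $\lambda$. If $\lambda_j\to\lambda$ in
$\Lambda$, then $\int_0^t(\lambda_j-\lambda)g(z_\lambda,u)\to0$ for each $t$,
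and locally uniformly by equicontinuity. Gronwall's lemma, applied up to the
first time at which $|z_{\lambda_j}-z_\lambda|=1$, shows that
$z_{\lambda_j}\to z_\lambda$ locally uniformly. Hence
$q_{\lambda_j}\to q_\lambda$ in $L^1(0,N)$ for each $N$. It follows that the
set-valued mapping
\[
\Gamma(\lambda)=\Big\{\mu\in\Lambda\ \Big|\
\int_0^N\mu q_\lambda=\int_0^N\max\{aq_\lambda,bq_\lambda\}
\ \text{ for all integers }N\ge1\Big\}
\]
has a closed graph. Its values are nonempty and convex. By the
Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, such a self-mapping of a
compact convex subset of a Hausdorff locally convex space has a fixed point
$\lambda\in\Gamma(\lambda)$. For this $\lambda$, we have
$\lambda q_\lambda=\max\{aq_\lambda,bq_\lambda\}$ almost everywhere.

\medskip
\noindent$\bullet$ We now write $z=z_\lambda$, $y=y_\lambda$, and prove that
$y\equiv0$. Almost everywhere,
\[
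\frac{d}{dt}\,\frac12|y|^2=\ps{y}{\dot x-\dot z}=\Theta(x,z,y,u),
\]
where
$\Theta(x,z,y,u)=\ps{y}{f(x,u)}-\max_{\mu\in[a,b]}\mu\ps{y}{g(z,u)}$.
Fix a bounded time interval. We claim that, whenever $y\ne0$, there is a
contact triple $(\tilde x,\tilde z,y)$ with
$|\tilde x-x|+|\tilde z-z|\le M|y|$, for a constant $M$.

If $\XX$ is $K$-adapted, we take $\tilde x=x$ and $\tilde z=z+y$,
by~\eqref{eq:moreau}. If $\XX$ contains a closed ball of center $c$ and radius
$r>0$, we set $\omega=|y|/(r+|y|)$ and
\[
\tilde x=(1-\omega)x+\omega c,\qquad
\tilde z=(1-\omega)z+\omega\big(c+ry/|y|\big).
\]
These points are in $\XX$ by convexity, and
$\tilde z-\tilde x=(1-\omega)(z+y-x)$. By~\eqref{eq:moreau}, this vector is in
$K$ and is orthogonal to $y$. As $\omega\le|y|/r$, the claim follows.

By~\eqref{eq:ratio}, we have $\Theta(\tilde x,\tilde z,y,u)\le0$. The Lipschitz
property of $f$ and $g$ then gives $\Theta(x,z,y,u)\le M'|y|^2$ for a constant
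$M'$, and this also holds when $y=0$. Since $y(0)=0$, Gronwall's lemma yields
$y\equiv0$, that is, $x(t)\preceq z(t)$ for all $t$.
\end{proof}

\end{document}
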